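\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,mathtools}
\usepackage{algpseudocode}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}

\title{\LARGE \bf The Dynamic Range of Fixed-Amplitude Neuron Arrays\\ in Impulsive Control of LTI Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\amp}{\mathbf{a}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\maketitle

\begin{abstract}
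    This paper determines how many fixed-amplitude neurons are needed to control a linear time-invariant plant that is stabilizable, detectable, and not asymptotically stable.
    Each of $N$ neurons emits Dirac impulses of one amplitude and has a sufficiently short refractory period $\tau$.
    We fix an overshoot and a decay rate that a linear reference loop attains with some margin, and we maximize the dynamic range $D$, the radius of the set of initial conditions divided by the ultimate bound.
    For single-input plants with a real nonnegative eigenvalue, the optimum is $(\Theta(\sqrt N/\tau))^{N-1}$.
    If opposing neurons never fire together, as in recruitment by size, it is only $(\Theta(1/\tau))^{\lfloor N/2\rfloor}$.
    For any number of inputs, a fixed $\tau$, and a relative amplitude mismatch $\eta$, the least number of neurons is $(2m+o(1))\ln D/\ln\ln\Lambda$ as $\Lambda=\min(D,1/\eta)\to\infty$, where $m$ is the largest geometric multiplicity of an eigenvalue in the closed right half-plane.
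    The impossibility results cover arbitrary spike timing and controller memory, and an explicit integrate-and-fire design attains the stated orders.
\end{abstract}

\section{Introduction}\label{sec:introduction}

A neuron chooses when to fire, but not how strongly.
Animals nevertheless produce both delicate and powerful movements, because a muscle contains motor units of many sizes and recruits them from the smallest to the largest \cite{henneman}.
This size principle has an information-theoretic justification \cite{senn}, and it is a natural model for neuromorphic controllers, whose actuators face the same constraint.

Stability theory for such controllers is recent.
Networks of integrate-and-fire neurons can emulate a linear feedback and make a linear time-invariant (LTI) plant practically stable \cite{petri,eilers}.
There are extensions to nonlinear plants \cite{eilerspfister} and to clocked controllers with a limited firing rate \cite{meskin}.
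These results are sufficient conditions for particular architectures.
They reduce the ultimate bound by shrinking the spikes, which then have to be fired faster to handle the same initial conditions.

Fernandez Lorden, Petri, Heemels, and Franci \cite{source} single out this conflict between accuracy and firing rate.
For single-input single-output plants stabilizable by static output feedback, they obtain semi-global asymptotic stability by making each spike proportional to the output.
Since graded spikes sacrifice the simplicity of the actuator, they present their result as a step toward an array of fixed-amplitude neurons operating at different scales, modeled on motor units.
They expect such an array to outperform one pair of neurons, and they leave its construction open.
This raises a question that no particular architecture can answer: what is the best that $N$ fixed-amplitude neurons can do, and is recruitment by size the way to do it?

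Quantized control suggests that it is.
The coarsest quantizer that quadratically stabilizes a single-input plant is logarithmic \cite{elia}, which points to a geometric ladder of amplitudes with a number of rungs proportional to the logarithm of the range.
However, that literature counts quantization levels \cite{elia,fagnani} or transmitted bits \cite{nair}, whereas the cost of an array is its number of actuating neurons, whose effects add up.
Emulation with many discrete-valued inputs is studied in \cite{baillieul}, but we know of no earlier matching bounds that relate the number of neurons, their refractory period, and the range they control.

Our first contribution is such a pair of bounds.
Consider a stabilizable and detectable plant that is not asymptotically stable, and let $m$ be the largest geometric multiplicity of its eigenvalues in the closed right half-plane.
Spikes are Dirac impulses, and the full state must obey an exponential bound whose overshoot and rate are fixed in advance and attained with some margin by a linear reference loop.
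For all short enough refractory periods $\tau$ and all $N>m$, the optimal dynamic range satisfies
\[
    \bigl(c_1\sqrt N/\tau\bigr)^{\lfloor (N-1)/m\rfloor}\le D^*\le\bigl(c_2\sqrt N/\tau\bigr)^{N/m},
\]
with constants independent of $N$ and $\tau$.
For a single-input plant with a real nonnegative eigenvalue, both exponents can be taken equal to $N-1$.

The second contribution shows, for the latter plants, that recruitment by size is far from optimal.
Without simultaneous firing of opposing neurons, which we call co-contraction, the factor $\sqrt N$ disappears and the exponent drops to $\lfloor N/2\rfloor$.
The third contribution measures how much of the advantage survives imprecise hardware.
At fixed $\tau$ and relative amplitude mismatch $\eta$, a range $D$ requires asymptotically $2m\ln D/\ln\ln\min(D,1/\eta)$ neurons when $D$ and $1/\eta$ are both large.
For a fixed small $\eta>0$, the geometric ladder is optimal up to a factor independent of $D$.

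The factor $\sqrt N$ has a known combinatorial origin.
The longest geometrically increasing sequence of subset sums of $N$ real numbers has length $(\frac12+o(1))N\log_2N$, by work going back to Goemans and Goldmann \cite{radzik,goemans} (see also \cite{hadzhi}).
The extremal examples are related to the large-weight threshold gates of H{\aa}stad \cite{hastad} and the ill-conditioned binary matrices of Alon and Vu \cite{alonvu}, and our amplitude design borrows their use of characters of the Boolean cube.
The scalar count does not settle the control problem.
Rapid firing can bridge gaps of order $1/\tau$ between subset sums, and we must show that this gain is obtained only once per neuron, although there can be many more scales than neurons.
The bound must also cover asynchronous firing, several unstable directions, and mismatch.

Sections~\ref{sec:preliminaries} and~\ref{sec:setup} give the notation and the problem.
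Section~\ref{sec:analysis} states the intermediate results, and Section~\ref{sec:main} proves the three theorems and extracts a design algorithm.
An example and a discussion follow in Sections~\ref{sec:example} and~\ref{sec:conclusion}.
The lemmas are proved in the Appendix.

\section{Preliminaries}\label{sec:preliminaries}

We write $\norm{\cdot}$ for the Euclidean norm and its induced matrix norm, $\e_j$ for the $j$th coordinate vector, and $\ell^*$ for the conjugate transpose of $\ell$.
The field $\F$ is either $\R$ or $\mathbb{C}$.
For Hermitian matrices, $S\succeq S'$ means that $S-S'$ is positive semidefinite.
The symbol $\Theta(f)$ denotes a quantity between two positive constant multiples of $f$.

We use two standard facts.
First, a positive-definite $S$ satisfies
\begin{equation}
    \det(S+vv^*)=(1+v^*S^{-1}v)\det S.\label{eq:rank_one}
\end{equation}
Second, if $E\subset E'\subset\R^N$ are subspaces spanned by integer vectors, then the lattice $E\cap\Z^N$ has a basis of $\dim E$ vectors, and each such basis extends to a basis of $E'\cap\Z^N$.

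\section{Control system setup and problem statement}\label{sec:setup}

The plant is
\begin{equation}
    \dot{\x}=A\x+B\mathbf{u},\qquad \mathbf{y}=C\x,\label{eq:plant}
\end{equation}
with $\x\in\R^n$, $\mathbf{u}\in\R^p$, and any number of outputs.
The following assumption holds throughout.

\begin{assumption}[Plant]\label{ass:plant}
    The pair $(A,B)$ is stabilizable, the pair $(A,C)$ is detectable, and $A$ is not Hurwitz.
\end{assumption}

Define
\[
    m\coloneqq\max_{\operatorname{Re}\lambda\ge0}\ \dim_{\mathbb{C}}\ker(\lambda I-A).
\]
Let $\iota=1$ if a real $\lambda$ attains this maximum, and $\iota=0$ otherwise.
The Hautus test gives $1\le m\le p$.

An \emph{array} is a list of amplitudes $\amp_1,\dots,\amp_N\in\R^p$, one per neuron.
An opposing pair thus counts as two neurons.
A \emph{volley} is a vector $\sigma\in\{0,1\}^N$ that indicates which neurons fire at a given instant.
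Two firings of the same neuron must be at least $\tau$ apart, and there is no other constraint on timing.
The plant flows as $\dot\x=A\x$ between volleys and jumps according to
\begin{equation}
    \x(t)=\x(t^-)+B\sum_{i=1}^N\sigma_i(t)(1+\mu_i)\amp_i.\label{eq:jump}
\end{equation}
The mismatches $\mu_i\in[-\eta,\eta]$ are constant and unknown, and $\eta\in[0,1]$ is the \emph{tolerance}.
Solutions are right-continuous, with $\x(0^-)=\x_0$.

A \emph{controller} is any deterministic rule that selects $\sigma(t)$ from $C\x_0$ and the output on $[0,t)$, respects the refractory period, and gives a unique closed-loop solution on every interval $[0,t)$ with $t\le\infty$.
Its memory and computations are unrestricted, so $N$ counts only the neurons that act on the plant.

\begin{definition}[Dynamic range]\label{def:range}
    Fix $M\ge1$ and $\gamma>0$.
    An array and a controller \emph{achieve the dynamic range $D$ with tolerance $\eta$} if there is an $\varepsilon>0$ such that
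    \begin{equation}
        \norm{\x(t)}\le Me^{-\gamma t}\norm{\x_0}+\varepsilon\label{eq:spec}
    \end{equation}
    for all $t\ge0$, all $\norm{\x_0}\le D\varepsilon$, and all admissible mismatches.
\end{definition}

This is semi-global practical exponential stability, with transients that do not deteriorate as $D$ grows.
The value of $\varepsilon$ can be changed at will by rescaling amplitudes and signals.
The problem is to find $D^*(N,\tau)$, the supremum of the ranges achievable by $N$ neurons when $\eta=0$, and $N^*(D,\tau,\eta)$, the least number of neurons that achieves $D$ with tolerance $\eta$.

\section{Volley analysis}\label{sec:analysis}

We first show that an array can emulate a linear controller if its volleys have sums at enough scales.
We then show that a similar property is necessary for every controller, and we bound the range of scales over which it can hold.

\begin{lemma}[Reference loop with $m$ channels]\label{lem:reference}
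    There are a matrix $P\in\R^{p\times m}$ and an LTI controller with input $\mathbf{y}$ and output $\mathbf{w}\in\R^m$ such that $\mathbf{u}=P\mathbf{w}$ makes the closed loop exponentially stable.
\end{lemma}

This lemma is classical.
Fix any such reference loop, static or dynamic, and start the controller state $\x_c$ at zero.
With $\X=(\x,\x_c)$, write the loop as $\dot\X=\mathcal{A}\X$ and $\mathbf{w}=\mathcal{K}\X$, and choose $M_0\ge1$ and $\gamma_0>0$ such that $\norm{e^{\mathcal{A}t}}\le M_0e^{-\gamma_0t}$.
From now on, the constants of Definition~\ref{def:range} are any fixed numbers with
\begin{equation}
    M>M_0,\qquad 0<\gamma<\gamma_0.\label{eq:margin}
\end{equation}
Unless stated otherwise, other constants may depend on the plant, the reference loop, $M$, and $\gamma$, but on nothing else.

\begin{definition}[Resolving array]\label{def:resolving}
    Let $\Delta>0$, $H\ge1$, and $\rho\ge2$.
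    An array is \emph{$(\Delta,H,\rho)$-resolving} if, for each channel $j\in\{1,\dots,m\}$ and each real $r$ with $\Delta\le|r|\le\Delta H$, some volley $\sigma$ satisfies
    \begin{equation}
        \sum_i\sigma_i\amp_i=vP\e_j,\qquad 1/\rho\le v/r\le1.\label{eq:resolving}
    \end{equation}
    It has \emph{relative error $\delta$} if these volleys can be chosen so that $\eta\sum_i\sigma_i\norm{B\amp_i}\le\delta|v|$.
\end{definition}

We drive a resolving array with a clocked integrate-and-fire rule.
The reference controller processes the measured output, and a membrane potential $\xi\in\R^m$ integrates its command:
\begin{subequations}\label{eq:controller}
\begin{equation}
    \dot\xi=\mathbf{w},\qquad \xi(0)=\mathbf{0}.
\end{equation}
At time $k\tau$, $k\ge1$, the channel $j\equiv k \pmod m$ is examined.
If $\Delta\le|\xi_j|\le\Delta H$, the array fires the volley \eqref{eq:resolving} for $r=\xi_j$, and the potential is reset by subtraction:
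\begin{equation}
    \xi_j^+=\xi_j-v.
\end{equation}
\end{subequations}
Otherwise nothing fires.

Each volley removes at least a fraction $1/\rho$ of the potential.
The reset therefore acts like a leak with a time constant of order $\rho\tau$, and the emulation is accurate when this product is small.

\begin{lemma}[Emulation over many scales]\label{lem:emulation}
    There exist $\theta,\delta>0$ with the following property.
    If an array is $(\Delta,H,\rho)$-resolving with relative error $\delta$, $H\ge4$, and $\rho\tau\le\theta$, then the controller \eqref{eq:controller} achieves the dynamic range $H/(4M)$ with tolerance $\eta$.
\end{lemma}

The \emph{geometric ladder} with amplitudes $\pm\Delta\rho^iP\e_j$, $0\le i<\nu$, has $2m\nu$ neurons and is $(\Delta,\rho^\nu,\rho)$-resolving.
It can be improved in two ways.
First, if all amplitudes add up to zero, the complement of a volley has the opposite sum, so one balancing neuron can replace all the negative rungs.
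Second, cancellations within volleys create additional scales.

\begin{lemma}[Amplitude design]\label{lem:design}
    For every integer $\nu\ge1$ and every $\rho\ge18$, there are explicit $b_1,\dots,b_\nu\in\R$ with $\sum_i|b_i|\le(\rho\nu)^\nu$ such that, whenever
    \[
        1\le r\le\bigl(\rho\sqrt\nu/12\bigr)^\nu,
    \]
    some subset of the $b_i$ has its sum in $[r/\rho,r]$.
\end{lemma}

We now turn to necessary conditions.
Choose an eigenvalue $\lambda$ that attains $m$, real if $\iota=1$.
Let $\F=\R$ if $\iota=1$ and $\F=\mathbb{C}$ otherwise.
Let $W\in\F^{m\times n}$ have orthonormal rows and satisfy $WA=\lambda W$.
The nominal effect of a volley $\sigma$ on the modes $W\x$ is $F\sigma$, where
\begin{equation}
    F\coloneqq WB[\amp_1\ \cdots\ \amp_N].\label{eq:F}
\end{equation}
We call $f_i\coloneqq\norm{F\e_i}$ the \emph{size} of neuron $i$.
The overshoot in \eqref{eq:spec} forbids large volleys, while the decay requires enough action within one refractory period.
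The next definition records both constraints.

\begin{definition}[Covering]\label{def:covering}
    Let $\varrho\ge1$ and $0<s_0\le s_1$.
    A matrix $F\in\F^{m\times N}$ is \emph{$\varrho$-covering on $[s_0,s_1]$} if, for every $s\in[s_0,s_1]$ and every unit vector $\ell\in\F^m$, there are volleys $\sigma^1,\dots,\sigma^k$ with pairwise disjoint supports such that
    \begin{equation}
        \max_j\norm{F\sigma^j}\le s,\qquad\sum_j|\ell^*F\sigma^j|\ge s/\varrho.\label{eq:covering}
    \end{equation}
    It is \emph{positively $\varrho$-covering} if, in addition, $\F=\R$ and the volleys can be chosen with $\ell^\top F\sigma^j>0$ for all $j$.
\end{definition}

\begin{lemma}[Necessity of covering]\label{lem:necessity}
    Let $\tau\le1$, and suppose that an array and a controller achieve $D\ge6$ with tolerance $\eta$.
    Set $T\coloneqq\ln(6M)/\gamma$ and
    \begin{equation}
        \varrho\coloneqq\frac{9M(T+1)}{\tau},\quad s_0\coloneqq18M\varepsilon,\quad s_1\coloneqq\frac{Ds_0}{6}.\label{eq:scales}
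    \end{equation}
    Then the matrix \eqref{eq:F} is $\varrho$-covering on $[s_0,s_1]$, positively so if $\iota=1$.
    The volleys in \eqref{eq:covering} can be taken among those that the controller fires, and so that they contain only neurons with $\eta f_i\le s$.
\end{lemma}

The central estimate is the following one.
Its proof follows the linear span of the available volleys as the scale increases.
A factor $\varrho$ can be gained only when that span gains a dimension, and all other growth is charged to an integer determinant.

\begin{lemma}[Determinant bound]\label{lem:determinant}
    There is a $c_m\ge1$, depending only on $m$, such that every $F\in\F^{m\times N}$ that is $\varrho$-covering on $[s_0,s_1]$ satisfies
    \begin{equation}
        (s_1/s_0)^m\le\bigl(c_m\sqrt N\bigr)^N\varrho^N.\label{eq:determinant}
    \end{equation}
    If the covering is positive, $\varrho^N$ can be replaced by $\varrho^{N-1}$.
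\end{lemma}

Under mismatch, very large neurons cannot be used at small scales.
Lemma~\ref{lem:determinant} can then be applied separately to bands of neuron sizes.

\begin{lemma}[Bound under mismatch]\label{lem:local}
    Under the hypotheses of Lemma~\ref{lem:necessity}, let $\eta>0$, $L\ge1$, and $J\coloneqq\lfloor\ln(D/6)/L\rfloor$.
    Then
    \begin{equation}
        mJ\Bigl(L-\ln\frac{2\varrho}{\eta}\Bigr)\le N\Bigl(\ln\bigl(4c_m\varrho\sqrt{mL}\bigr)+2m\Bigr).\label{eq:local}
    \end{equation}
\end{lemma}

\section{Dynamic range of neuron arrays}\label{sec:main}

Lemmas~\ref{lem:emulation} and~\ref{lem:design} provide controllers, and Lemmas~\ref{lem:necessity}--\ref{lem:local} limit what any controller can do.
We now compare the two.
Throughout this section,
\[
    \tau_0\coloneqq\min(1,\theta/48),\qquad\rho\coloneqq\theta/\tau,
\]
where $\theta$ comes from Lemma~\ref{lem:emulation}, and $\varrho$, $s_0$, and $s_1$ are given by \eqref{eq:scales}.

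\begin{theorem}[Optimal dynamic range]\label{thm:main}
    Let Assumption~\ref{ass:plant} and \eqref{eq:margin} hold.
    There exist $c_1,c_2>0$ such that, for all $N\ge m+1$ and $\tau\in(0,\tau_0]$,
    \[
        \Bigl(\frac{c_1\sqrt N}{\tau}\Bigr)^{\lfloor\frac{N-1}{m}\rfloor}\le D^*(N,\tau)\le\Bigl(\frac{c_2\sqrt N}{\tau}\Bigr)^{\frac{N-\iota}{m}}.
    \]
    In particular, if $p=1$ and $A$ has a real nonnegative eigenvalue, then $D^*(N,\tau)=(\Theta(\sqrt N/\tau))^{N-1}$.
\end{theorem}

\begin{proof}
    For the lower bound, let $\nu\coloneqq\lfloor(N-1)/m\rfloor$, and take $b_1,\dots,b_\nu$ from Lemma~\ref{lem:design}, which applies because $\rho\ge48$.
    Use the $m\nu$ amplitudes $\Delta b_iP\e_j$ and one balancing neuron whose amplitude is minus their sum.
    Any remaining neurons have zero amplitude.
    Lemma~\ref{lem:design} supplies the volleys \eqref{eq:resolving} for positive $r$, and their complements serve for negative $r$.
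    The array is thus $(\Delta,H,\rho)$-resolving with $H=(\rho\sqrt\nu/12)^\nu\ge4$.
    Lemma~\ref{lem:emulation} with $\eta=0$ gives
    \[
        D^*\ge\frac{H}{4M}\ge\Bigl(\frac{\theta\sqrt\nu}{48M\tau}\Bigr)^\nu.
    \]
    Since $N\le m(\nu+1)\le2m\nu$, we can take $c_1=\theta/(48M\sqrt{2m})$.

    For the upper bound, let $D\ge6$ be achievable.
    Lemmas~\ref{lem:necessity} and~\ref{lem:determinant} give
    \[
        D^m\le6^mc_m^NN^{\iota/2}\bigl(\varrho\sqrt N\bigr)^{N-\iota}.
    \]
    Because $N-\iota\ge N/2$, the factor $6^mc_m^NN^{\iota/2}$ is at most $c^{N-\iota}$ for some $c$ depending only on $m$.
    As $\varrho$ is a constant multiple of $1/\tau$, this proves the bound.
    Enlarging $c_2$ covers $D<6$.
\end{proof}

The two exponents never differ by more than one, and they coincide if $\iota=1$ and $m$ divides $N-1$.
For $m=\iota=1$ and $N=2$, the theorem gives $D^*=\Theta(1/\tau)$, so the conflict between accuracy and firing rate described in \cite{source} affects every two-neuron controller.
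Fig.~\ref{fig:algo} summarizes the design.

\begin{figure}
    \noindent\hrule
    \begin{algorithmic}[1]
    \Require A plant satisfying Assumption~\ref{ass:plant}, a range $D\ge1$, and an ultimate bound $\varepsilon$.
    \State Design a reference loop with $m$ channels, and choose $M$ and $\gamma$ satisfying \eqref{eq:margin}.
    \State Compute $\kappa$ and $\theta$ as in the proof of Lemma~\ref{lem:emulation}.
    \State Choose $\tau\le\tau_0$. Set $\rho=\theta/\tau$ and $\Delta=\kappa\varepsilon/2$.
    \State Find the least $\nu$ with $(\rho\sqrt\nu/12)^\nu\ge4MD$.
    \State Compute $b_1,\dots,b_\nu$ from \eqref{eq:amplitudes}.
    \State Use the amplitudes $\Delta b_iP\e_j$ and one balancing neuron.
    \State Run \eqref{eq:controller} with the subsets in \eqref{eq:levels} and their complements.
    \end{algorithmic}
    \noindent\hrule
    \caption{Design of an array of $m\nu+1$ neurons with exact amplitudes.}
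    \label{fig:algo}
\end{figure}

The design relies on co-contraction.
To see whether this is necessary, let $p=1$, and let $D^*_{\mathrm{rec}}(N,\tau)$ be the optimal range for $\eta=0$ among controllers that never fire amplitudes of opposite signs at the same instant.
This class contains recruitment by size and all controllers that fire one neuron at a time.

\begin{theorem}[Dynamic range without co-contraction]\label{thm:recruitment}
    Let Assumption~\ref{ass:plant} and \eqref{eq:margin} hold, let $p=1$, and let $A$ have a real nonnegative eigenvalue.
    There exist $c_3,c_4>0$ such that, for all $N\ge2$ and $\tau\in(0,\tau_0]$,
    \[
        (c_3/\tau)^{\lfloor N/2\rfloor}\le D^*_{\mathrm{rec}}(N,\tau)\le(c_4/\tau)^{\lfloor N/2\rfloor}.
    \]
\end{theorem}

\begin{proof}
    Here $m=\iota=1$.
    The geometric ladder with $\lfloor N/2\rfloor$ pairs fires one neuron at a time, so Lemma~\ref{lem:emulation} gives the lower bound with $c_3=\theta/(4M)$.

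    Conversely, let $D\ge6$ be achieved within the class.
    Choose $\ell\in\{-1,1\}$ such that $\mathcal{I}\coloneqq\{i:\ell F\e_i>0\}$ has $k\le\lfloor N/2\rfloor$ elements.
    Let $Q(s)$ be the sum of the sizes $f_i\le s$ with $i\in\mathcal{I}$.
    The positive volleys of Lemma~\ref{lem:necessity} contain no cancellation, so all their neurons of nonzero size belong to $\mathcal{I}$ and have size at most $s$.
    Their supports are disjoint, hence
    \begin{equation}
        Q(s)\ge s/\varrho\qquad\text{for all }s\in[s_0,s_1].\label{eq:Q}
    \end{equation}
    The number $k_0$ of neurons counted in $Q(s_0)$ is therefore positive, and $Q(s_0)\le k_0s_0\le(1+\varrho)^{k_0-1}s_0$.

    Now add the neurons of $\mathcal{I}$ with sizes in $(s_0,s_1]$ in increasing order.
    Letting $s\uparrow f_i$ in \eqref{eq:Q} shows that each new size is at most $\varrho$ times the current sum.
    Thus $Q(s_1)\le(1+\varrho)^{k-1}s_0$, and \eqref{eq:Q} at $s_1$ gives $D/6\le(2\varrho)^k$.
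    The upper bound follows with $c_4=108M(T+1)$, which also covers $D<6$.
\end{proof}

At fixed $\tau$, these plants need $\Theta(\ln D)$ neurons without co-contraction and $\Theta(\ln D/\ln\ln D)$ neurons with it.
Cancellation requires precise amplitudes, however.
The last theorem gives the leading term of the neuron count for every combination of large range and small mismatch.

\begin{theorem}[Optimal number of neurons under mismatch]\label{thm:mismatch}
    Let Assumption~\ref{ass:plant} and \eqref{eq:margin} hold, and fix $\tau\in(0,\tau_0]$.
    Set $\Lambda\coloneqq\min(D,1/\eta)$, with $\Lambda=D$ if $\eta=0$.
    Then
    \begin{equation}
        N^*(D,\tau,\eta)=\bigl(2m+o(1)\bigr)\frac{\ln D}{\ln\ln\Lambda}\label{eq:count}
    \end{equation}
    as $\Lambda\to\infty$, uniformly in $D$ and $\eta$.
    Moreover, there is an $\eta_0>0$ such that, for each fixed $\eta\in(0,\eta_0]$, $N^*(D,\tau,\eta)=\Theta(\ln D)$ as $D\to\infty$, with constants that depend on $\tau$ and $\eta$.
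    The geometric ladder attains this last order.
\end{theorem}

\begin{proof}
    To obtain the upper bound in \eqref{eq:count}, we stack small copies of the design of Lemma~\ref{lem:design}.
    Let
    \[
        \nu\coloneqq\Bigl\lfloor\frac{\ln\Lambda}{(\ln\ln\Lambda)^2}\Bigr\rfloor,\qquad H_0\coloneqq\bigl(\rho\sqrt\nu/12\bigr)^\nu,
    \]
    and $J_0\coloneqq\lceil\ln(4MD)/\ln H_0\rceil$.
    For each channel $j$ and each $l\in\{0,\dots,J_0-1\}$, form a group with the amplitudes $\Delta H_0^lb_iP\e_j$ and its own balancing neuron.
    This group supplies \eqref{eq:resolving} for $\Delta H_0^l\le|r|\le\Delta H_0^{l+1}$, with $|v|\ge\Delta H_0^l/\rho$.
    The array is therefore $(\Delta,H_0^{J_0},\rho)$-resolving, with relative error
    \[
        2\eta\norm{BP}\rho(\rho\nu)^\nu\le\Lambda^{-1+o(1)}.
    \]
    For large $\Lambda$, Lemma~\ref{lem:emulation} shows that it achieves $D$.
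    Since $\ln H_0=(\frac12+o(1))\nu\ln\ln\Lambda=o(\ln D)$, its number of neurons, $m(\nu+1)J_0$, has the form \eqref{eq:count}.

    For the lower bound, consider any array that achieves $D$ with tolerance $\eta$.
    Suppose first that $\ln D\le\ln\Lambda\,(\ln\ln\Lambda)^2$, so that $\ln\ln D=(1+o(1))\ln\ln\Lambda$.
    If $N\ge\ln D$, the bound holds for large $\Lambda$.
    Otherwise, Lemmas~\ref{lem:necessity} and~\ref{lem:determinant} give
    \[
        m\ln(D/6)\le N\bigl(\tfrac12\ln\ln D+\ln(c_m\varrho)\bigr),
    \]
    which again implies the bound.

    Suppose next that $\ln D>\ln\Lambda\,(\ln\ln\Lambda)^2$, so that $\Lambda=1/\eta$.
    Apply Lemma~\ref{lem:local} with $L=\ln\Lambda\,\ln\ln\Lambda$.
    Then $L=o(\ln D)$ and $\ln(2\varrho/\eta)=o(L)$, so the left side of \eqref{eq:local} is $(m-o(1))\ln D$.
    The right side is $N(\frac12+o(1))\ln\ln\Lambda$.
    All error terms are bounded in terms of $\Lambda$ alone, and \eqref{eq:count} follows.

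    Finally, fix $0<\eta\le\eta_0\coloneqq\min(1,\delta/\norm{BP})$.
    Lemma~\ref{lem:local} with $L=2\ln(2\varrho/\eta)$ bounds $N$ below by a positive multiple of $\ln D$ for large $D$.
    The geometric ladder has relative error $\eta\norm{BP}\le\delta$, so it achieves $D$ with $2m\lceil\ln(4MD)/\ln\rho\rceil$ neurons.
\end{proof}

The plant enters the leading term of \eqref{eq:count} only through $m$.
This differs from the data-rate theorem \cite{nair}, in which every unstable eigenvalue contributes according to its growth rate.
A neuron can serve different eigenvalues at different times, but independent modes with the same eigenvalue need independent input directions at every scale.

\begin{remark}[Number of spikes]
    For the plants of Theorem~\ref{thm:recruitment}, the saving in spikes anticipated in \cite{source} is exponential.
    The ladder fires at most once per tick, so by \eqref{eq:spec} it confines the state to the ball of radius $2\varepsilon$ after at most $\ln(MD)/(\gamma\tau)$ spikes.
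    Now let two neurons achieve $D\ge6$, with any $\tau\le1$.
    The proof of Lemma~\ref{lem:determinant} gives two independent volleys with $\norm{F\sigma}\le s_0$, so both sizes are at most $2s_0$.
    By \eqref{eq:effort} with $r=D\varepsilon$, some initial condition then requires at least $D/(108M)$ spikes by time $T$.
\end{remark}

\section{Numerical example}\label{sec:example}

The linearized inverted pendulum of \cite{source} is a minimal realization of $1/(s^3+4s^2+4s-2)$.
It has one input and a real pole in $(0,1)$, so $m=\iota=1$.
The reference loop can be the static feedback $u=-2.8y$ used there, with $P=1$.
By Theorems~\ref{thm:main} and~\ref{thm:recruitment}, the best range of five neurons is of order $\tau^{-4}$ with co-contraction and $\tau^{-2}$ without it.

Formula \eqref{eq:amplitudes} with $\nu=4$ and $q=20$, scaled by $\Delta=4$ and completed by the balancing neuron, gives the amplitudes
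\[
    (32841,\ 31161,\ -32759,\ -31239,\ -4).
\]
The first four have nearly equal magnitudes, and the intermediate scales arise from cancellation:
\begin{center}
\begin{tabular}{lr}
    \hline
    Neurons that fire & Sum of amplitudes\\
    \hline
    $1,2,3,4$ & $4$\\
    $1,3$ & $82$\\
    $1,4$ & $1602$\\
    $1$ & $32841$\\
    $1,2$ & $64002$\\
    \hline
\end{tabular}
\end{center}
The complementary volleys give the opposite values.
Consecutive sums have ratios of at most $20.5$, so the array is $(4,H,21)$-resolving with $H=21\cdot64002/4>3.3\cdot10^5$, and Lemma~\ref{lem:emulation} applies whenever $\tau\le\theta/21$.
A ladder with the same ratio and at most five neurons has $H=441$.

The example also shows the cost in precision.
An error of $0.013\%$ in the first amplitude is already larger than the smallest sum.

\section{Conclusion}\label{sec:conclusion}

We have bounded from both sides the dynamic range of an array of fixed-amplitude neurons with a short refractory period, and we have found the leading term of the number of neurons that a large range requires.
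For single-input plants with a real nonnegative eigenvalue, each neuron multiplies the optimal range by a factor of order $\sqrt N/\tau$, whereas recruitment by size needs two neurons to gain a factor of order $1/\tau$.
Mismatch erodes this advantage, and at fixed tolerance the geometric ladder is optimal up to a constant factor.

The results have a definite scope.
The impossibility proofs use Dirac impulses and a bound on the full state at all times, so they do not address smooth pulses or specifications on the output alone.
The constructions assume exactly synchronized volleys.
They economize on neurons but not on energy, since large spikes may cancel one another.
The corresponding laws under timing errors or an energy budget remain to be found.

\appendix
\subsection{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:reference}]
    For each eigenvalue $\lambda$ with $\operatorname{Re}\lambda\ge0$, let the rows of $W_\lambda$ be a basis of its left eigenspace.
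    By stabilizability, $W_\lambda B$ has full row rank, and this rank is at most $m$.
    Some maximal minor of $W_\lambda BP$ is therefore a nonzero polynomial in the entries of $P$.
    Choose a real $P$ at which none of these finitely many polynomials vanishes.
    The Hautus test shows that $(A,BP)$ is stabilizable, and an observer-based controller completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:emulation}]
    Let $\kappa,\delta\in(0,1]$ be small constants, to be fixed below.
    Put $g\coloneqq\norm{\mathcal{K}}$ and
    \[
        \theta\coloneqq\frac{\kappa}{m(g+\kappa\gamma)},\qquad\varepsilon\coloneqq\frac{2\Delta}{\kappa}.
    \]
    Take $\norm{\x_0}\le H\varepsilon/(4M)$, and let $\varphi(t)$ be the right side of \eqref{eq:spec}.
    This function is nonincreasing, and $\varphi(s)\le e^{\gamma(t-s)}\varphi(t)$ for $s\le t$.
    Since $H\ge4$,
    \begin{equation}
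        2\Delta\le\kappa\varphi(s)\le\Delta H\qquad\text{for all }s\ge0.\label{eq:nosat}
    \end{equation}
    Assume that $\norm{\X(s)}\le\varphi(s)$ on $[0,t)$.
    We show that $\norm{\X(t)}<\varphi(t)$.

    We first bound the potentials by proving $|\xi_j(s)|\le\kappa\varphi(s)$ on $[0,t]$, both before and after resets.
    Suppose that $|\xi_j(t')|\le(1-1/\rho)\kappa\varphi(t')$ at some time $t'$, as is the case at $t'=0$.
    The next examination of channel $j$ occurs within $h\coloneqq m\tau$, and $h(g+\kappa\gamma)\le\kappa/\rho$.
    Up to that examination, and as long as $s\le t$,
    \begin{align*}
        |\xi_j(s)|&\le\bigl((1-1/\rho)\kappa+hg\bigr)\varphi(t')\\
        &\le\kappa(1-\gamma h)\varphi(t')\le\kappa\varphi(s).
    \end{align*}
    At the examination, \eqref{eq:nosat} gives $|\xi_j|\le\Delta H$.
    Either $|\xi_j|<\Delta\le\kappa\varphi/2$, or a volley multiplies $|\xi_j|$ by at most $1-1/\rho$.
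    Since $\rho\ge2$, the supposition holds again in both cases, and the bound follows by induction.

    Each volley decreases one $|\xi_j|$ by exactly $|v|$.
    The values $|v|$ fired during $(s,s+1]\cap[0,t]$, for $s\ge0$, thus add up to at most $m(\kappa+g)\varphi(s)$.
    Let $v_k$ be the value fired at time $k\tau$, or zero if nothing fires.
    Splitting time into unit intervals backward from $t$ gives
    \begin{equation}
        \sum_{k\tau\le t}e^{-\gamma_0(t-k\tau)}|v_k|\le\frac{m(1+g)e^\gamma}{1-e^{\gamma-\gamma_0}}\,\varphi(t).\label{eq:discharge}
    \end{equation}

    Following \cite{eilers}, we add the potentials to the state so that the nominal jumps cancel.
    Let $\mathcal{B}$ be the matrix $BP$ padded with zero rows for $\x_c$, and let $\mathbf{Z}\coloneqq\X+\mathcal{B}\xi$.
    During flows, $\dot\X=(\mathcal{A}-\mathcal{B}\mathcal{K})\X$ and $\dot\xi=\mathcal{K}\X$, so
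    \[
        \dot{\mathbf{Z}}=\mathcal{A}\mathbf{Z}-\mathcal{A}\mathcal{B}\xi.
    \]
    At time $k\tau$, the jump of $\mathbf{Z}$ is caused by mismatch alone and has norm at most $\delta|v_k|$.
    Variation of constants, the bound $\norm{\xi}\le\sqrt m\kappa\varphi$, and \eqref{eq:discharge} yield
    \begin{multline*}
        \frac{\norm{\X(t)}}{\varphi(t)}\le\frac{M_0}{M}+\kappa\sqrt m\Bigl(\norm{\mathcal{B}}+\frac{M_0\norm{\mathcal{A}\mathcal{B}}}{\gamma_0-\gamma}\Bigr)\\
        +\delta\,\frac{M_0m(1+g)e^\gamma}{1-e^{\gamma-\gamma_0}}.
    \end{multline*}
    By \eqref{eq:margin}, we can fix $\kappa$ and $\delta$ so that the right side is less than one.
    If $\norm{\X}\ge\varphi$ held at some time, then by right-continuity it would hold at the infimum of such times, contradicting what we have just shown.
    Hence \eqref{eq:spec} holds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
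    Write $\nu=\nu_1+\nu_2+\cdots$ as a sum of strictly decreasing powers of two, and split the indices into blocks of these sizes.
    Label the indices of a block of size $2^d$ by $z\in\{-1,1\}^d$.
    For $\alpha\subset\{1,\dots,d\}$, let $\chi_\alpha(z)\coloneqq\prod_{i\in\alpha}z_i$, and let $h_\alpha$ be the number of $y\in\{-1,1\}^\alpha$ with $\chi_\alpha(y)=1$.
    Thus $h_\emptyset=1$, and $h_\alpha=2^{|\alpha|-1}$ otherwise.

    List the sets $\alpha$ block after block, and by nondecreasing cardinality within each block.
    Sets from different blocks count as different entries, so the list has $\nu$ entries.
    Let $q\coloneqq\rho/3\ge6$.
    Put $\psi_\alpha=1$ for the first entry, and $\psi_{\alpha'}=qh_\alpha\psi_\alpha$ when $\alpha'$ follows $\alpha$.
    The weights $\omega_\alpha\coloneqq2^{|\alpha|}\psi_\alpha$ satisfy $\omega_{\alpha'}\ge q\omega_\alpha/2\ge3\omega_\alpha$.
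    Each weight is therefore at least twice the sum of all earlier weights.
    In each block, define
    \begin{equation}
        b_z\coloneqq2^{-d}\sum_{\alpha\subset\{1,\dots,d\}}\omega_\alpha\chi_\alpha(z).\label{eq:amplitudes}
    \end{equation}

    Given $\alpha$ and $k\in\{1,\dots,h_\alpha\}$, choose a set $Y$ of $k$ points $y\in\{-1,1\}^\alpha$ with $\chi_\alpha(y)=1$.
    Summing over the coordinates outside $\alpha$ eliminates every character $\chi_\beta$ with $\beta\not\subset\alpha$.
    Hence
    \begin{equation}
        \sum_{z:\,z|_\alpha\in Y}b_z=2^{-|\alpha|}\sum_{y\in Y}\Bigl(\omega_\alpha+\sum_{\beta\subsetneq\alpha}\omega_\beta\chi_\beta(y)\Bigr).\label{eq:levels}
    \end{equation}
    Proper subsets of $\alpha$ come earlier in the list, so this sum lies in $[\frac12k\psi_\alpha,\frac32k\psi_\alpha]$.

    Order these sums first by $\alpha$ and then by $k$.
    The first one equals $1$.
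    The ratio of a term to its predecessor is at most $6$ within one $\alpha$, and at most $3q=\rho$ between consecutive entries.
    The last term is at least $\frac12q^{\nu-1}\Pi$, where $\Pi$ is the product of all the $h_\alpha$.
    For every $r\in[1,q^\nu\Pi]$, the last term that does not exceed $r$ is consequently at least $r/\rho$.

    It remains to estimate $\Pi$.
    The average cardinality of a subset of $\{1,\dots,d\}$ is $d/2$, so block $l$ contributes at least $(\sqrt{\nu_l}/2)^{\nu_l}$.
    The tail sums $\nu_l+\nu_{l+1}+\cdots$ at least halve at each step, so $\sum_ll\nu_l\le2\nu$.
    Gibbs' inequality with the weights $2^{-l}$ then gives
    \[
        \sum_l\nu_l\log_2(\nu/\nu_l)\le\sum_ll\nu_l\le2\nu.
    \]
    Thus $\Pi\ge(\sqrt\nu/4)^\nu$ and $q^\nu\Pi\ge(\rho\sqrt\nu/12)^\nu$.
    Finally, $\sum_i|b_i|$ is at most the sum of all weights, which is at most $3q^{\nu-1}\Pi\le(\rho\nu)^\nu$.
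\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:necessity}]
    Fix $s\in[s_0,s_1]$ and a unit vector $\ell$, and let $r\coloneqq s/(3M)\in[6\varepsilon,D\varepsilon]$.
    The row $\ell^*W$ has norm one, so its real or its imaginary part has norm at least $1/\sqrt2$.
    We can thus choose $\x_0\in\R^n$ with $\norm{\x_0}=r$ and $|\ell^*W\x_0|\ge r/\sqrt2$.
    If $\iota=1$, take $\x_0=-rW^\top\ell$.

    By \eqref{eq:spec}, every jump of a solution from $\x_0$ has norm at most $2(Mr+\varepsilon)\le s$, for all admissible mismatches.
    Consider the solution without mismatch.
    Its volleys satisfy $\norm{F\sigma(t)}\le s$, and $\norm{\x(T)}\le r/6+\varepsilon\le r/3$.
    Moreover,
    \[
        e^{-\lambda T}\ell^*W\x(T)=\ell^*W\x_0+\sum_{t\le T}e^{-\lambda t}\ell^*F\sigma(t).
    \]
    Since $|e^{-\lambda t}|\le1$, it follows that
    \begin{equation}
        \sum_{t\le T}|\ell^*F\sigma(t)|\ge\frac{r}{\sqrt2}-\frac r3\ge\frac r3.\label{eq:effort}
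    \end{equation}
    If $\iota=1$, then $\ell^\top W\x_0=-r$ and $0<e^{-\lambda t}\le1$, so the terms with $\ell^\top F\sigma(t)>0$ alone satisfy \eqref{eq:effort}.
    In that case we keep only those terms.

    At most $(T+1)/\tau$ intervals $[k\tau,(k+1)\tau)$ meet $[0,T]$.
    One of them contributes at least $\tau r/(3(T+1))=s/\varrho$ to \eqref{eq:effort}.
    No neuron fires twice in such an interval, so its volleys have disjoint supports.
    This proves \eqref{eq:covering}.

    Finally, let neuron $i$ fire for the first time at time $t$, in the volley $\sigma$.
    Set $\mu_i=\pm\eta$ and keep the other mismatches at zero.
    The solution before $t$ is unchanged, so the controller fires the same volley at $t$.
    The bound on jumps gives $\norm{F\sigma\pm\eta F\e_i}\le s$ for both signs, whence $\eta f_i\le s$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:determinant}]
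    For $s\in[s_0,s_1]$, define the real subspace
    \[
        E(s)\coloneqq\spn\{\sigma\in\{0,1\}^N:\norm{F\sigma}\le s\},
    \]
    and let $d_0\coloneqq\dim E(s_0)$ and $d\coloneqq\dim E(s_1)$.

    \emph{Step 1: frames.}
    Let $\mathcal{V}(s)$ be the set of all signed sums $\sum_j\pm\sigma^j$ of volleys with disjoint supports and $\norm{F\sigma^j}\le s$.
    Every $z\in\mathcal{V}(s)$ lies in $\{-1,0,1\}^N\cap E(s)$ and satisfies $\norm{Fz}\le Ns$.
    In \eqref{eq:covering}, choose signs that align either the real or the imaginary parts of the terms.
    This shows that, for each unit $\ell$, some $z\in\mathcal{V}(s)$ has $|\ell^*Fz|\ge s/(2\varrho)$.
    In particular, $F\mathcal{V}(s)$ spans $\F^m$.

    As in Auerbach's lemma, choose $z_1,\dots,z_m\in\mathcal{V}(s)$ to maximize $|\det[Fz_1\ \cdots\ Fz_m]|$.
    By Cramer's rule, every vector in $F\mathcal{V}(s)$ is a combination of the $Fz_j$ with coefficients of modulus at most one.
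    The Cauchy--Schwarz inequality gives
    \begin{equation}
        \sum_{j=1}^m(Fz_j)(Fz_j)^*\succeq\frac{s^2}{4m\varrho^2}I.\label{eq:frame}
    \end{equation}
    We call $z_1,\dots,z_m$ a \emph{frame at scale $s$}.

    \emph{Step 2: the initial dimension.}
    Step 1 gives $d_0\ge m$.
    If the covering is positive, then $d_0\ge m+1$.
    Indeed, $F$ would otherwise map $E(s_0)$ bijectively onto $\R^m$.
    The nonzero functional $z\mapsto\sum_iz_i$ on $E(s_0)$ could then be written as $-c\,\ell^\top Fz$ with $c>0$ and $\norm{\ell}=1$.
    Every volley in $E(s_0)$ would satisfy $\ell^\top F\sigma\le0$, contradicting positivity at $s_0$.

    \emph{Step 3: a list of integer vectors.}
    Choose a basis $g_1,\dots,g_{d_0}$ of $E(s_0)$ consisting of volleys with $\norm{Fg_k}\le s_0$.
    For $d_0<k\le d$, let $g_k$ be a volley outside $\spn(g_1,\dots,g_{k-1})$ for which $r_k\coloneqq\norm{Fg_k}$ is minimal.
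    Then $s_0<r_k\le s_1$, and $E(s)\subset\spn(g_1,\dots,g_{k-1})$ whenever $s<r_k$.

    Start a list with $g_1,\dots,g_{d_0}$ and a frame at scale $s_0$.
    For $k=d_0+1,\dots,d$, append a frame at scale $\max(s_0,r_k/2)$ and then append $g_k$.
    End with a frame at scale $s_1$.
    Appending a frame never enlarges the span of the list.
    The complete list has at most $N+m(N+1)\le3mN$ vectors, each of squared norm at most $N$.

    \emph{Step 4: a ratio of determinants.}
    At any stage, let $E$ be the span of the list, let $G\coloneqq\sum zz^\top$ with the sum taken over the list, and let $S\coloneqq FGF^*$.
    Let the columns of $U$ be a basis of $E\cap\Z^N$.
    Then $G=U\hat GU^\top$ for a positive-definite integer matrix $\hat G$, and $S$ is positive definite by \eqref{eq:frame}.
    Define
    \[
        \Phi\coloneqq\det\hat G/\det S.
    \]

    Appending a vector $z=U\hat z\in E$ cannot decrease $\Phi$.
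    To see this, put $V\coloneqq FU\hat G^{1/2}$ and $y\coloneqq\hat G^{-1/2}\hat z$, so that $S=VV^*$ and $Fz=Vy$.
    By \eqref{eq:rank_one}, $\det\hat G$ is multiplied by $1+\norm{y}^2$, and $\det S$ is multiplied by $1+y^*V^*(VV^*)^{-1}Vy$.
    The second factor is no larger than the first, because $V^*(VV^*)^{-1}V$ is an orthogonal projection.

    Appending $g_k$, for $k>d_0$, divides $\Phi$ by at most $17m\varrho^2$.
    Indeed, extend $U$ to a basis of the enlarged lattice.
    The last coordinate of $g_k$ in this basis is a nonzero integer, and $\det\hat G$ is multiplied by its square, so it does not decrease.
    The preceding frame ensures that $S\succeq r_k^2I/(16m\varrho^2)$.
    By \eqref{eq:rank_one}, $\det S$ is multiplied by at most $1+16m\varrho^2$.

    \emph{Step 5: the two ends of the list.}
    Initially, $\det\hat G\ge1$ and $\tr S\le(N+mN^2)s_0^2$.
    The inequality of arithmetic and geometric means gives $\Phi\ge(2N^2s_0^2)^{-m}$.

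    At the end, $\det S\ge(s_1^2/(4m\varrho^2))^m$ by \eqref{eq:frame}.
    The product of the $d$ nonzero eigenvalues of $G$ is $\det\hat G\,\det(U^\top U)$, and $\det(U^\top U)$ is a positive integer.
    Since $\tr G\le3mN^2$,
    \[
        \det\hat G\le(3mN^2/d)^d\le(3mN)^N,
    \]
    where we used that the middle expression increases with $d$ for $d\le N$.
    Combining these estimates with Step 4 yields
    \[
        (s_1/s_0)^{2m}\le(8mN^2\varrho^2)^m(17m\varrho^2)^{N-d_0}(3mN)^N.
    \]
    The factor $(8mN^2)^m$ is polynomial in $N$, so for a suitable $c_m$,
    \[
        (s_1/s_0)^m\le\bigl(c_m\sqrt N\bigr)^N\varrho^{N+m-d_0}.
    \]
    Step 2 now gives both claims.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
    Let $r_j\coloneqq s_0e^{jL}$ for $0\le j\le J$, so that $r_J\le s_1$.
    For $j<J$, let $F_j$ consist of the $N_j$ columns of $F$ with $r_j<f_i\le r_{j+1}$, and let $Q_j$ be the sum of all sizes $f_i\le r_j$.
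    We claim that
    \begin{equation}
        m\Bigl(L-\ln\frac{2\varrho}{\eta}-\frac{Q_j}{r_j}\Bigr)\le N_j\ln\bigl(4c_m\varrho\sqrt{mL}\bigr).\label{eq:band}
    \end{equation}
    If $N_j>mL$, this holds because the logarithm on the right exceeds one.
    If $2\varrho(r_j+Q_j)>\eta r_{j+1}$, it holds because the left side is negative, by $\ln(1+x)\le x$.

    In the remaining case, take $s\in[2\varrho(r_j+Q_j),\eta r_{j+1}]$, which is contained in $[s_0,s_1]$.
    The volleys given by Lemma~\ref{lem:necessity} at scale $s$ contain only neurons of size at most $s/\eta\le r_{j+1}$.
    Delete from them the neurons of size at most $r_j$.
    Each $\norm{F\sigma}$ increases by at most $Q_j\le s$.
    As the supports are disjoint, the sum in \eqref{eq:covering} decreases by at most $Q_j\le s/(2\varrho)$.
    Thus $F_j$ is $4\varrho$-covering on $[4\varrho(r_j+Q_j),2\eta r_{j+1}]$.
    The ratio of these endpoints is $\eta e^L/(2\varrho(1+Q_j/r_j))$, so Lemma~\ref{lem:determinant} and $N_j\le mL$ give \eqref{eq:band}.

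    Finally, $\sum_jN_j\le N$ and
    \[
        \sum_j\frac{Q_j}{r_j}=\sum_i\ \sum_{j:\,r_j\ge f_i}\frac{f_i}{r_j}\le\frac{N}{1-e^{-L}}\le2N.
    \]
    Summing \eqref{eq:band} over $j<J$ proves \eqref{eq:local}.
\end{proof}

\end{document}
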